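# Flux-conserving maps from clumpy data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The weighted mean commonly used to turn scattered measurements into a map conserves the total signal only on average over the positions of the data. We ask whether individual weights can be given to the objects, in a statistically homogeneous way, so that the signal is conserved exactly in every realization. For Poisson positions of any density in $d$ dimensions and a kernel $\exp(-|x/\sigma|^\beta)$, we prove that such weights, possibly randomized, exist if and only if $d\ge3$ or $\beta<1$. More specifically:

1. For Poisson positions, Gaussian and exponential smoothing can be made conservative in a volume, but not on the sky or on a line.
2. For kernels with $\beta<1$, and for Moffat kernels, possibly randomized weights exist in every dimension for every stationary ergodic distribution of positions, however clustered.
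3. For Poisson positions with $d\ge3$ or $\beta<d/2$, no randomization is needed. The weights are the limit of an explicit iteration and minimize a relative entropy.
4. The same holds for a Gaussian kernel and clustered stationary ergodic positions whose power spectrum, divided by $k^2$, is integrable near $k=0$.

The impossibility proof makes no moment assumption on the weights and covers the borderline case $\beta=1$.

## 1. Introduction

Many astronomical maps are made in order to be integrated. The mass of a molecular cloud is the integral of an extinction map, and the mass of a cluster is the integral of a lensing map. The data, however, come from background objects whose positions the observer cannot choose. One would like the integral of the map to depend on the measured values, and not on the accidental arrangement of the objects.

Given measurements $\hat f_n$ at positions $\theta_n$ with density $\rho$, and a kernel $w$, the usual map is
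$$
\tilde f(x)=\sum_n \hat f_n\,a_n(x),\qquad a_n(x)=\frac{u_n\,w(x-\theta_n)}{\sum_m u_m\,w(x-\theta_m)}, \tag{1}
$$
with $u_n=1$. Lombardi & Schneider (2001, hereafter LS01) showed that, for Poisson positions, the mean of this map is the true field convolved with an effective kernel of unit integral. The signal is therefore conserved on average. Their appendix allows weights $u_n$ that are independent of the positions. Later papers treat the covariance and more general settings (Lombardi & Schneider 2002, 2003; Lombardi 2002).

In a single realization, the $n$-th measurement enters the integral of the map with the factor $A_n=\int a_n(x)\,dx$. This factor is large for an isolated object and small for a member of a clump. We call the map *conservative* if
$$
A_n=1/\rho\qquad\text{for every } n. \tag{2}
$$
A conservative map reproduces flat fields exactly, as any map of the form (1) does, and it also counts every measurement equally. Condition (2) is moreover equivalent to having the least possible measurement noise on large scales (Sect. 2).

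Since (2) gives one equation per object, it is natural to solve it for the weights $u_n$, which will then depend on the positions. For a finite data set this is Sinkhorn scaling (Sinkhorn 1964), also known as entropic optimal transport. It is used to normalize smoothing operators (e.g. Kessler et al. 2025) and to compute soft allocations to point patterns (Lachièze-Rey 2025). We ask whether the equations have a statistically homogeneous solution in the limit of an unbounded survey, so that the map owes nothing to a boundary or to a choice of origin.

**Theorem 1.** *Let the positions form a Poisson process of any density in $\mathbb R^d$, and let $w(x)=\exp(-|x/\sigma|^\beta)$ with $\sigma,\beta>0$. A stationary conservative map of the form (1), possibly randomized, exists if and only if*
$$
d\ge3\qquad\text{or}\qquad\beta<1 .
$$
*If $d\ge3$ or $\beta<d/2$, it can be chosen as a deterministic function of the positions.*

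The theorem follows from three results of wider scope, Theorems 2–4 below.

The closest earlier work concerns transport without smoothing. Huesmann & Sturm (2013) constructed the optimal allocation of volume to a Poisson process when its mean cost is finite. For the cost $|x|^\beta$ this happens if $d\ge3$ or $\beta<d/2$. In one and two dimensions every balanced allocation has an infinite moment of order $d/2$ (Liggett 2002; Holroyd & Peres 2005). This does not decide our question: for $d=1$ and $1/2\le\beta<1$ the mean cost is infinite, yet the weights exist.

For two independent Poisson processes, Holroyd et al. (2022) constructed stationary locally optimal matchings when $\beta<1$. Huesmann et al. (2023, 2024) proved that in the plane there are none when $\beta>1$. From the former we borrow the idea of exchanging two long edges. From the latter we borrow the plan of iterating an upper bound over scales until it contradicts the lower bound of Ajtai et al. (1984). Their upper bound rests on a harmonic approximation theorem for strictly convex costs. Ours is a direct energy estimate, which needs no convexity and reaches $\beta=1$. We know of no earlier existence or nonexistence theorem for the stationary smoothed problem.

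Section 2 sets up the problem, and Sect. 3 solves a regularized version of it. The regularization is removed in Sect. 4 under a finite-entropy or a spectral condition, and in Sect. 5 for slowly decaying kernels. The impossibility result is proved in Sect. 6. Common kernels are discussed in Sect. 7, and Sect. 8 collects the conclusions. Appendix A contains the estimates needed on Poisson fluctuations.

## 2. Definitions and first results

The positions $\Lambda=\{\theta_n\}$ form a stationary ergodic point process in $\mathbb R^d$ with finite positive density. We choose the unit of length so that $\rho=1$. Unless stated otherwise, the kernel is even, continuous and integrable, with $0<w\le1$. We write
$$
w=e^{-c},\qquad r_n=|x-\theta_n| .
$$
The ball of radius $R$ about the origin is $B_R$, and $C$ denotes a constant that may change from line to line.

A *scheme* attaches to each object a function $a_n\ge0$, with $\sum_na_n(x)=1$ for almost every $x$, in such a way that the joint law of the positions and the functions is translation invariant. A scheme may use auxiliary randomness. We call it

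- *deterministic* if it is a translation-covariant function of $\Lambda$;
- *conservative* if $\int a_n=1$ for all $n$, almost surely;
- a *weighted mean* if it has the form (1), with $u_n>0$ and a denominator that is finite almost everywhere.

Only the ratios $u_n/u_m$ enter (1), so the $u_n$ themselves need not be stationary.

Angle brackets denote ensemble averages. For numbers $t_n$ attached to the objects, the average per object is $\langle t\rangle_\circ=\langle\sum_{\theta_n\in[0,1]^d}t_n\rangle$. For a stationary family $F_n(x)$, nonnegative or integrable, the mass transport principle (see Last & Thorisson 2009) states that
$$
\mathsf M[F]:=\Big\langle\sum_nF_n(x)\Big\rangle=\Big\langle\int F_n(x)\,dx\Big\rangle_\circ . \tag{3}
$$
In particular, the effective kernel $w_{\rm eff}(z)=\langle a_n(\theta_n+z)\rangle_\circ$ of any scheme has integral $\langle A\rangle_\circ=1$. This is the normalization found by LS01.

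Suppose that the measurements have independent errors of unit variance. The resulting noise in the map has covariance $\langle\sum_na_n(x)a_n(x+z)\rangle$. By (3), its power at zero wavenumber is
$$
\mathsf M[aA]=\langle A^2\rangle_\circ=1+\langle(A-1)^2\rangle_\circ .
$$
The conservative schemes are therefore exactly those that reach the lower limit $1$.

We measure the distance of a scheme $b$ from the kernel by the relative entropy
$$
H(b)=\mathsf M\big[b\log(b/w)\big],
$$
where $w$ stands for $w(x-\theta_n)$. We shall use two elementary inequalities, valid for $a,b\ge0$ and real $t$:
$$
b\log(b/a)\ge b-a+(\sqrt b-\sqrt a)^2,\qquad a\log a\ge-at-e^{-t}. \tag{4}
$$
The first shows that $H(b)$ is well defined in $(-\infty,\infty]$. Since $b\le1$, we also have $H(b)\le\mathsf M[bc]$.

## 3. Regularized weights

Fix $0<\epsilon\le1$ and consider the equations
$$
u(y)=\frac1{\epsilon+\int v(x)\,w(x-y)\,dx},\qquad
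v(x)=\frac1{\epsilon+\sum_nu(\theta_n)\,w(x-\theta_n)} . \tag{5}
$$
They have the form of the matching model of Choo & Siow (2006), in which some mass may remain unassigned.

Start from $v=0$ and apply the two equations alternately. Each of them reverses order, so the iterates of $v$ increase and those of $u$ decrease. All iterates are at most $1/\epsilon$, and $\sum_nw(x-\theta_n)$ is finite almost everywhere. By dominated convergence the limits solve (5). They are translation-covariant functions of $\Lambda$.

Put $u_n=u(\theta_n)$ and
$$
a^\epsilon_n(x)=u_n\,v(x)\,w(x-\theta_n),\qquad s(x)=\epsilon v(x),\qquad t_n=\epsilon u_n .
$$
Then (5) and (3) give
$$
\sum_na_n^\epsilon=1-s,\qquad\int a_n^\epsilon=1-t_n,\qquad\langle s\rangle=\langle t\rangle_\circ=:m_\epsilon .
$$
The function $\log u$ is bounded. The field $\log v$ has moments of all orders, because $\epsilon\le1/v\le\epsilon+\epsilon^{-1}\sum_nw(x-\theta_n)$. Hence
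$$
\Psi_\epsilon=\langle\log u\rangle_\circ+\langle\log v\rangle
$$
is finite. We need three relations involving this quantity.

First, let $b$ be any conservative scheme. Then $\mathsf M[b\log(uv)]=\Psi_\epsilon$, and so $H(b)=\Psi_\epsilon+\mathsf M[b\log(b/a^\epsilon)]$. By (4),
$$
H(b)\ge\Psi_\epsilon+\mathsf M\big[(\sqrt b-\sqrt{a^\epsilon})^2\big]. \tag{6}
$$

Second, by Jensen's inequality and $\log\epsilon\le0$,
$$
\begin{aligned}
\mathsf M\big[a^\epsilon\log(a^\epsilon/w)\big]
&=\Psi_\epsilon+2m_\epsilon\log\epsilon-\langle s\log s\rangle-\langle t\log t\rangle_\circ\\
&\le\Psi_\epsilon+2m_\epsilon\log(1/m_\epsilon).
\end{aligned} \tag{7}
$$

Third, let primes refer to a value $\epsilon'<\epsilon$. Expanding the logarithms gives
$$
\mathsf M\Big[a^{\epsilon'}\log\frac{a^{\epsilon'}}{a^{\epsilon}}\Big]+\Big\langle s'\log\frac{s'}s\Big\rangle+\Big\langle t'\log\frac{t'}t\Big\rangle_\circ
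=\Psi_{\epsilon'}-\Psi_\epsilon-2m_{\epsilon'}\log\frac\epsilon{\epsilon'} .
$$
The masses of $a^\epsilon$, $s$ and $t$ add up to $1+m_\epsilon$. Applying (4) to each term on the left, and writing $\Phi_\epsilon=\Psi_\epsilon-m_\epsilon$, we obtain
$$
\mathsf M\big[(\sqrt{a^{\epsilon'}}-\sqrt{a^\epsilon})^2\big]+2m_{\epsilon'}\log\frac{\epsilon}{\epsilon'}\le\Phi_{\epsilon'}-\Phi_\epsilon . \tag{8}
$$

## 4. Limit of vanishing regularization

**Theorem 2.** *Assume one of the following.*

*(a) Some conservative scheme, of any form, has finite $H$.*

*(b) The kernel is Gaussian, the counts have finite second moments, and the power spectrum $S(dk)$ of the positions, shot noise included, satisfies $\int_{|k|<1}|k|^{-2}S(dk)<\infty$.*

*Then $\mathsf M[|a^\epsilon-a|]\to0$ as $\epsilon\to0$, where $a$ is a deterministic conservative weighted mean. It is the unique minimizer of $H$ among all conservative schemes.*

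### 4.1. Upper bound on $\Psi_\epsilon$

In case (a), Eq. (6) shows that $\sup_\epsilon\Psi_\epsilon<\infty$. We now prove the same in case (b). Related spectral criteria for unsmoothed transport are given by Lachièze-Rey & Yogeshwaran (2024) and Huesmann & Leblé (2024).

Let $\phi=-\log v$ and $\bar w=w/\int w$. The first equation in (5) and Jensen's inequality give $\log u_n\le(\phi*\bar w)(\theta_n)+C$. By (3),
$$
\Psi_\epsilon\le\langle\phi\,\xi\rangle+C,\qquad \xi(x)=\sum_n\bar w(x-\theta_n)-1 .
$$
The field $\xi$ has mean zero and spectrum $|\hat{\bar w}|^2S(dk)$. The Cauchy–Schwarz inequality in Fourier space therefore gives
$$
\langle\phi\,\xi\rangle^2\le\langle|\nabla\phi|^2\rangle\int|k|^{-2}\,|\hat{\bar w}(k)|^2\,S(dk).
$$
The integral converges at small $k$ by assumption, and at large $k$ because $S$ has polynomial growth.

Next, $\nabla\phi=\sum_na_n^\epsilon\nabla c(\theta_n-x)$, and $|\nabla c|^2\le Cc$ for a Gaussian. Thus $\langle|\nabla\phi|^2\rangle\le C\,\mathsf M[a^\epsilon c]$. The second inequality in (4) with $t=c/2$, combined with (7), gives $\mathsf M[a^\epsilon c]\le2\Psi_\epsilon+C$. Hence $\Psi_\epsilon\le C\sqrt{\Psi_\epsilon+C}+C$, and $\Psi_\epsilon$ is bounded above.

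### 4.2. Convergence

By (8), $\Phi_\epsilon$ increases as $\epsilon$ decreases, so it has a finite limit $\Phi_0$. Equation (8) then shows that $m_\epsilon\to0$ and that $\sqrt{a^\epsilon}$ is Cauchy in $L^2(\mathsf M)$. Thus $a^\epsilon$ converges in $L^1(\mathsf M)$, and its limit $a$ is a deterministic conservative scheme.

Pass to a subsequence that converges almost everywhere. For any two objects,
$$
a_n^\epsilon(x)\,w(x-\theta_m)=\frac{u_n^\epsilon}{u_m^\epsilon}\;a_m^\epsilon(x)\,w(x-\theta_n).
$$
Choosing $x$ with $a_m(x)>0$, we see that $u^\epsilon_n/u^\epsilon_m$ has a finite limit. Exchanging $n$ and $m$ shows that this limit is positive. Since $\sum_na_n=1$, the scheme $a$ has the form (1).

Finally, Fatou's lemma applied to $a^\epsilon\log(a^\epsilon/w)-a^\epsilon+w\ge0$, together with (7), gives $H(a)\le\Phi_0$. Letting $\epsilon\to0$ in (6), we find
$$
H(b)\ge H(a)+\mathsf M\big[(\sqrt b-\sqrt a)^2\big]
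$$
for every conservative scheme $b$. This proves Theorem 2. ∎

### 4.3. Poisson positions

Huesmann & Sturm (2013) proved the following. For a Poisson process of unit density, if $d\ge3$ or $\beta<d/2$, there is a stationary partition of space into cells of unit volume, one per object, whose indicator functions $b_n$ satisfy $\mathsf M[b_nr_n^\beta]<\infty$.

In this range, therefore, condition (a) holds for every kernel with $c(x)\le C(1+|x|^\beta)$. This gives the last assertion of Theorem 1.

## 5. Slowly decaying kernels

Strong clustering can make the entropy of every conservative scheme infinite. For a large class of kernels this does not prevent a solution. We say that $w$ satisfies condition (S) if $c$ is uniformly continuous and there is a bounded integrable function $w_0\ge0$ such that
$$
w(x)\,w(y)\le w(x+y)\,\big[w_0(x)+w_0(y)\big]\qquad\text{for all }x,y. \tag{9}
$$
Inequalities of this type are known in the theory of jump processes as 3P inequalities (e.g. Bogdan & Jakubowski 2007).

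If $\beta<1$ and $|x|\le|y|$, then $|x+y|^\beta\le|y|^\beta+\beta|x|^\beta$. Hence $w=\exp(-|x/\sigma|^\beta)$ satisfies (S) with $w_0=w^{1-\beta}$.

**Theorem 3.** *If $w$ satisfies (S), then every stationary ergodic point process of finite positive density, in any dimension, admits a conservative weighted mean, possibly randomized.*

### 5.1. Compactness

Let $\kappa(z)=\sup_x|c(x+z)-c(x)|$. This function is finite and continuous, and $\kappa(0)=0$. By (5), a displacement $z$ changes $\log u$ and $\log v$ by at most $\kappa(z)$. Moreover,
$$
1/u(x)\ge v(x)\int e^{-\kappa(z)}w(z)\,dz .
$$
The functions $G^\epsilon(x,y)=v(x)u(y)$ therefore lie in a fixed set that is compact for locally uniform convergence. Each of their limits is either identically zero or a product of a positive function of $x$ and a positive function of $y$.

Choose $\epsilon_k\to0$ such that $(\Lambda,G^{\epsilon_k})$ converges in law to a pair $(\Lambda,G)$, which is stationary. Because the law of $\Lambda$ is fixed, expectations also converge for bounded test functions that are measurable in $\Lambda$ and continuous in $G$ (Jacod & Mémin 1981). Apply this, for each $j$, to the distance from $G$ to the set $\{G^{\epsilon_k}(\Lambda):k\ge j\}$. It follows that $G$ is almost surely a limit point of the sequence $G^{\epsilon_k}(\Lambda)$.

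Define $a_n(x)=G(x,\theta_n)\,w(x-\theta_n)$. By Fatou's lemma, the defects
$$
s(x)=1-\sum_na_n(x),\qquad t_n=1-\int a_n
$$
are nonnegative. We have to show that they vanish.

### 5.2. No loss to infinity

Fix $\Lambda$, an object $n$, a point $x$ with $\sum_mw_0(x-\theta_m)<\infty$, and a radius $R$. For the regularized solution, put
$$
U=\sum_{|\theta_m-x|>R}u_m\,w(x-\theta_m),\qquad V=\int_{|x'-x|>R}v(x')\,w(x'-x)\,dx' .
$$
Equation (5) gives
$$
\begin{aligned}
1-\sum_{|\theta_m-x|\le R}a^\epsilon_m(x)&=v(x)\,(\epsilon+U),\\
1-\int_{|x'-x|\le R}a_n^\epsilon(x')\,dx'&\le e^{\kappa(x-\theta_n)}\,u_n\,(\epsilon+V).
\end{aligned} \tag{10}
$$
Since $a_n^\epsilon\le1$, we have $u_nv(x)\le1/w(x-\theta_n)$. The product of the two left-hand sides is thus at most $(\epsilon+U)(\epsilon+V)$ times a constant that depends only on $x-\theta_n$.

Because $\epsilon u\le1$ and $\epsilon v\le1$,
$$
\epsilon U+\epsilon V\le\sum_{|\theta_m-x|>R}w(x-\theta_m)+\int_{|z|>R}w(z)\,dz .
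$$
In the product $UV$ we use (9) to replace the two long links by a single link from $x'$ to $\theta_m$:
$$
\begin{aligned}
UV&\le\sum_{|\theta_m-x|>R}\ \int_{|x'-x|>R}a^\epsilon_m(x')\,\big[w_0(x-\theta_m)+w_0(x'-x)\big]\,dx'\\
&\le\sum_{|\theta_m-x|>R}w_0(x-\theta_m)+\int_{|z|>R}w_0(z)\,dz .
\end{aligned}
$$
Both bounds are independent of $\epsilon$ and tend to zero as $R\to\infty$. The left-hand sides of (10) involve only bounded regions, so we may first pass to the limit point $G$ and then let $R\to\infty$. The result is
$$
s(x)\,t_n=0\qquad\text{for all $n$ and almost every $x$.}
$$

Hence, in each realization, either $s=0$ almost everywhere or all the $t_n$ vanish. Let $I$ be the indicator of a translation-invariant event of the pair $(\Lambda,G)$. Since $\Lambda$ is ergodic, its density is $1$ on that event as well, and (3) gives $\langle Is\rangle=\langle It\rangle_\circ$. Apply this to the event that $s=0$ almost everywhere, and to its complement. Both defects then vanish almost surely.

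In particular $G\ne0$, so $G$ is a product and $a$ has the form (1). This proves Theorem 3. ∎

## 6. Rapidly decaying kernels

We now consider the following classes of kernels.

- $(\mathrm R_1)$: for some $\lambda>0$, the function $c$ is $\lambda$-Lipschitz and $c(x)/|x|\to\lambda$ as $|x|\to\infty$.
- $(\mathrm R_\beta)$, with $\beta>1$: the function $c$ is locally Lipschitz, $c(x)\ge|x|^\beta/C-C$, and $|\nabla c(x)|\le C(1+|x|)^{\beta-1}$.

**Theorem 4.** *Let $d\le2$, let the positions be Poisson, and let $w$ satisfy $(\mathrm R_\beta)$ for some $\beta\ge1$. Then there is no conservative weighted mean, even a randomized one.*

Suppose that there is one. The Poisson law is ergodic, so it is the law of the positions in almost every ergodic component of the scheme. We may therefore assume that the scheme is ergodic. Below, "for large $R$" means beyond an almost surely finite radius. We use throughout that $B_R$ contains $O(R^d)$ objects.

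### 6.1. The potential

**Lemma 1.** *There are a constant $\gamma>0$ and a locally Lipschitz random function $h$ with the following properties.*

*(P1) $h(x)=o(|x|^\beta)$ as $|x|\to\infty$.*

*(P2) For all $n$, almost every $x$, and all $y$ with $|y-\theta_n|\le1$,*
$$
h(y)-h(x)\ge2\gamma r_n^\beta-C+\log a_n(x).
$$

*(P3) The field $\nabla h$ is a translation-covariant function of the scheme, and $|\nabla h|\le C\sum_na_n(1+r_n)^{\beta-1}$. If $\beta=1$, its mean is zero.*

*Proof.* Let $\phi(x)=\log\sum_nu_nw(x-\theta_n)$. Then $\phi(y)\ge\log u_n-c(y-\theta_n)$ for every $y$ and $n$. Eliminating $u_n$ by means of (1), we get
$$
\phi(y)-\phi(x)\ge c(x-\theta_n)-c(y-\theta_n)+\log a_n(x). \tag{11}
$$

Suppose first that $\beta>1$, and take $h=\phi$. Then (P2) follows from (11).

To prove (P1), call $x$ *regular* if some object has $r_n\le M$ and $a_n(x)\ge1/M$. Fix $M$ so that the regular points have positive density. By (11),
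$$
\phi(y)\ge\phi(x)-C(1+|x-y|)^\beta\qquad\text{for regular $x$ and all $y$.} \tag{12}
$$
By the ergodic theorem, for each $\delta>0$ and large $R$, every point of $B_R$ lies within $\delta R$ of a regular point. Any two regular points of $B_R$ can thus be joined through $O(1/\delta)$ regular points, with steps of length $O(\delta R)$. By (12), their values of $\phi$ differ by at most $C\delta^{\beta-1}R^\beta$. Hence $\phi=o(|x|^\beta)$ on the regular set.

Comparing an arbitrary point with a nearby regular point now gives
$$
\phi(y)\ge-o(|y|^\beta),\qquad \log u_n\le o(|\theta_n|^\beta).
$$
We insert the second bound in the series defining $\phi$, and use $|\theta_n|^\beta\le2^\beta(|x|^\beta+r_n^\beta)$ and the lower bound on $c$. This gives $\phi(x)\le o(|x|^\beta)$, which proves (P1). It also shows that the series may be differentiated term by term:
$$
\nabla\phi(x)=\sum_na_n(x)\,\nabla c(\theta_n-x)\qquad\text{almost everywhere.} \tag{13}
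$$
This proves (P3).

Now let $\beta=1$. Then $\phi$ is $\lambda$-Lipschitz, and (13) holds by dominated convergence. Put $p=\langle\nabla\phi\rangle$. If $|p|=\lambda$, then $\nabla\phi=p$ almost everywhere. Since every $a_n$ is positive, (13) would force $\nabla c=p$ almost everywhere, which is impossible for an even function. Hence $|p|<\lambda$.

Take $h(x)=\phi(x)-p\cdot x$. Property (P3) is clear, and (P2) follows from (11) with $\gamma=(\lambda-|p|)/4$. The functions $[h(Rx)-h(0)]/R$ are uniformly Lipschitz, and by the ergodic theorem their gradients tend weakly to zero. They therefore tend to zero locally uniformly, which is (P1). ∎

The rest of the proof uses nothing about the scheme except that it is ergodic and conservative and has a function $h$ with properties (P1)–(P3).

### 6.2. Fluctuations of the density

Let $\omega_r$ be the uniform probability density on $B_r$, and put
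$$
\eta_r(x)=\sum_n\omega_r(x-\theta_n)-1,\qquad
\ell(R)=\begin{cases}\sqrt R,&d=1,\\ \sqrt{\log R},&d=2.\end{cases}
$$
At scale $R$ we use the norms $\|f\|_q=(R^{-d}\int_{B_{4R}}|f|^q)^{1/q}$, and $q'$ denotes the exponent conjugate to $q$. Let $W_R$ be the supremum of $R^{-d}\int\zeta\,\eta_1$ over all $1$-Lipschitz functions $\zeta$ that vanish outside $B_{3R}$.

**Lemma 2.** *For all sufficiently large $R$ there is a stationary field $g_R\ge0$, with $\langle g_R^q\rangle\le C_q\,\ell(R)^q$ for all $q\ge1$, such that*
$$
R^{-d}\Big|\int\zeta\,\eta_1\Big|\le C_q\,\|\nabla\zeta\|_q\,\|g_R\|_{q'}\qquad(1<q<\infty) \tag{14}
$$
*for every Lipschitz $\zeta$ vanishing outside $B_{3R}$. Moreover,*
$$
\langle W_R\rangle\ge\ell(R)/C,\qquad\langle W_R^2\rangle\le C\,\ell(R)^2 . \tag{15}
$$

The proof is given in Appendix A. We shall show that the existence of $h$ makes $W_R$ much smaller than $\ell(R)$.

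### 6.3. An energy inequality

Define
$$
E(R)=R^{-d}\int_{B_R}\sum_na_n(x)\,(1+r_n)^\beta\,dx .
$$

Call a pair $(x,n)$ *long* if $r_n>R/2$ and at least one of $x,\theta_n$ lies in $B_{4R}$. For such a pair, $|x|$ and $|\theta_n|$ are at most $9r_n$. Properties (P1) and (P2) then give $a_n(x)\le\exp(-\gamma r_n^\beta)$ for large $R$. Consequently, the total mass of the long pairs, weighted by any fixed powers of $r_n$ and $R$, tends to zero as $R\to\infty$. In particular,
$$
E(R)=O(R^\beta). \tag{16}
$$

Since the scheme is conservative, every bounded $\zeta$ of compact support satisfies
$$
\int\zeta\,\eta_1=\sum_n\iint a_n(x)\,\omega_1(y-\theta_n)\,\big[\zeta(y)-\zeta(x)\big]\,dx\,dy . \tag{17}
$$
Suppose that $\zeta$ vanishes outside $B_{3R}$ and is bounded by a power of $R$. The long pairs then contribute $o(1)$ to (17), and all other contributing pairs have $x\in B_{4R}$. Taking $\zeta$ to be $1$-Lipschitz and using Hölder's inequality, we obtain
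$$
W_R\le C\,E(4R)^{1/\beta}+o(1). \tag{18}
$$

Let $\chi$ be the radial function that equals $1$ on $B_{2R}$, vanishes outside $B_{3R}$, and is linear in $|x|$ in between. Let $\bar h$ be the average of $h$ over $B_{4R}$. We now use (17) with $\zeta=\chi\,(h-\bar h)$, writing
$$
\zeta(y)-\zeta(x)=\chi(y)\,[h(y)-h(x)]+[\chi(y)-\chi(x)]\,[h(x)-\bar h].
$$

For the first term, (P2) and the second inequality in (4) give
$$
a_n(x)\,[h(y)-h(x)]\ge a_n(x)\,(\gamma r_n^\beta-C)-\exp(-\gamma r_n^\beta).
$$
By the ergodic theorem, $\int_{B_{4R}}\sum_n\exp(-\gamma r_n^\beta)\,dx\le CR^d$ for large $R$. Also, $\chi(y)=1$ when $x\in B_R$ and the pair is not long. The first term therefore contributes at least $R^d[E(R)/C-C]$.

In the second term we use $|\chi(y)-\chi(x)|\le(1+r_n)/R$, followed by the inequalities of Hölder and Jensen. Altogether, for large $R$,
$$
E(R)\le C+CR^{-d}\Big|\int\zeta\,\eta_1\Big|+C\,E(4R)^{1/\beta}\,\frac{\|h-\bar h\|_{\beta'}}R . \tag{19}
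$$

### 6.4. Comparison of scales

We claim that there is an exponent $q\in(1,\infty)$, with $q'\ge\beta$, for which the following holds. For every $\tau>0$ there is a constant $C_\tau$ such that, for large $R$,
$$
E(R)\le\tau E(4R)+\tau\,\|g_R\|_{q'}^\beta+C_\tau . \tag{20}
$$
It is enough to prove this with $C\tau$ in place of $\tau$, where $C$ does not depend on $\tau$.

*Case $\beta>1$.* Choose $q\in(1,\beta')$ close enough to $\beta'$ for the Sobolev–Poincaré inequality to hold in the form
$$
\|h-\bar h\|_{\beta'}\le CR\,\|\nabla h\|_q .
$$
Then also $\|\nabla\zeta\|_q\le C\|\nabla h\|_q$. By (P3) and Jensen's inequality, $\|\nabla h\|_{\beta'}\le CE(4R)^{1/\beta'}$.

The fraction of $B_{4R}$ on which $|\nabla h|>K$ converges to the probability of that event, which is small when $K$ is large. Split $\nabla h$ at level $K$ and apply Hölder's inequality to the large part. For a suitable $K$ and large $R$, this gives
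$$
\|\nabla h\|_q\le C_\tau+\tau E(4R)^{1/\beta'} .
$$
With (14), Eq. (19) becomes
$$
E(R)\le C+C\big[C_\tau+\tau E(4R)^{1/\beta'}\big]\big[E(4R)^{1/\beta}+\|g_R\|_{q'}\big].
$$
Since $\beta>1$, Young's inequality yields (20).

*Case $\beta=1$.* Take $q=2$. By (P1), $\|h-\bar h\|_\infty/R\to0$, so the last term of (19) is at most $\tau E(4R)$ for large $R$.

The field $\nabla h$ is bounded and has mean zero. By the mean ergodic theorem we can fix $r$ such that $\langle|\omega_r*\nabla h|^2\rangle<\tau^2$. Write $\zeta=\zeta_1+\zeta_2$, where
$$
\zeta_1=\chi\,(\omega_r*h-\bar h),\qquad\zeta_2=\chi\,(h-\omega_r*h).
$$
The ergodic theorem and (P1) give $\|\nabla\zeta_1\|_2\le C\tau$ for large $R$. By (14), $\zeta_1$ therefore contributes at most $C\tau\|g_R\|_2$ to (19). Since $|\zeta_2|\le Cr$ and $\int_{B_{3R}}|\eta_1|\le CR^d$, the contribution of $\zeta_2$ is at most a constant $C_\tau$. This proves (20).

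### 6.5. End of the proof

Take $\tau<4^{-\beta}$ and iterate (20). By (16), $\tau^kE(4^kR)\to0$ as $k\to\infty$. Hence, for large $R$,
$$
E(R)\le\tau X_R+2C_\tau,\qquad X_R=\sum_{k\ge0}\tau^k\,\|g_{4^kR}\|_{q'}^\beta ,
$$
where each norm is taken at its own scale $4^kR$.

Since $\ell(4^kR)\le2^k\ell(R)$ and $q'\ge\beta$, Lemma 2 gives $\langle X_R\rangle\le C\ell(R)^\beta$, with $C$ independent of $\tau$. Now $\ell(R)\to\infty$, and $\tau$ can be taken arbitrarily small. Markov's inequality therefore shows that $E(R)/\ell(R)^\beta\to0$ in probability.

By (18), $W_R/\ell(R)\to0$ in probability as well. The second bound in (15) makes this ratio uniformly integrable, so its mean tends to zero. This contradicts the first bound in (15), and proves Theorem 4. ∎

The kernel $\exp(-|x/\sigma|^\beta)$ satisfies (S) when $\beta<1$ and $(\mathrm R_\beta)$ when $\beta\ge1$. Theorems 3 and 4, together with Sect. 4.3, thus prove Theorem 1.

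## 7. Examples

### 7.1. Top-hat and parabolic kernels

Kernels of compact support lie outside our standing assumptions, but they are easily dealt with. A Poisson process contains clumps with arbitrarily many objects inside a unit ball. The functions $a_n$ of these objects share a region of fixed volume, so the $A_n$ cannot all equal the same positive number. No choice of weights helps, in any dimension.

### 7.2. Gaussian kernel

For Poisson positions, a Gaussian can be made conservative if and only if $d\ge3$. Neither a larger width nor a higher density changes this. The failure for $d\le2$ extends to elliptical Gaussians and to finite mixtures of centred Gaussians, all of which satisfy $(\mathrm R_2)$.

In three dimensions, Theorem 2(b) covers every stationary ergodic process with finite second moments whose power spectrum has a bounded density near $k=0$. On the sky, it covers sufficiently regular patterns, for example those with spectral density $O(|k|^\alpha)$ for some $\alpha>0$.

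### 7.3. Exponential and Moffat kernels

The kernels $e^{-|x|}$, $\operatorname{sech}|x|$ and $(1+|x|)e^{-|x|}$ satisfy $(\mathrm R_1)$. For Poisson positions they can be made conservative exactly when $d\ge3$.

The Moffat kernel $w=(1+|x/\sigma|^2)^{-\alpha}$, with $2\alpha>d$, satisfies (S) with $w_0=4^\alpha w$. It can therefore be made conservative for every stationary ergodic process. For Poisson positions the weights can be taken deterministic in every dimension, by Sect. 4.3, because $c$ grows only logarithmically.

### 7.4. Weighted Voronoi cells

The narrow-kernel counterpart of exponential smoothing assigns each point $x$ to the object that maximizes $\psi_n-|x-\theta_n|$, for some numbers $\psi_n$. *For Poisson positions in the plane, no stationary tessellation of this kind has all its cells of unit area.*

To see this, pass to an ergodic component, let $a_n$ be the indicator of the $n$-th cell, and put $\phi=\max_n(\psi_n-r_n)$. This function is $1$-Lipschitz, and (11) holds with $c(x)=|x|$. Almost everywhere in the $n$-th cell, $\nabla\phi=(\theta_n-x)/r_n$.

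If $|\langle\nabla\phi\rangle|$ were equal to $1$, this gradient would be constant, and each cell would lie on a half-line up to a null set. That is impossible for a cell of unit area. The proof of Lemma 1 for $\beta=1$ therefore goes through, and Sects. 6.2–6.5 give a contradiction.

## 8. Conclusions

We have studied when the flux conservation that LS01 established on average can be enforced in every realization. Our findings are the following.

1. A scheme is conservative exactly when its large-scale measurement noise is minimal.
2. For Poisson positions and $w=\exp(-|x/\sigma|^\beta)$, a stationary conservative weighted mean exists if and only if $d\ge3$ or $\beta<1$.
3. For Poisson positions with $d\le2$, the obstruction holds for all kernels in the classes $(\mathrm R_\beta)$, $\beta\ge1$. It holds even for randomized weights with no finite moments.
4. Kernels satisfying (S) admit possibly randomized conservative weights for every stationary ergodic process of finite positive density.
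5. Under either hypothesis of Theorem 2, the weights are deterministic. They are obtained from the iteration (5) as $\epsilon\to0$, and give the unique conservative scheme of least relative entropy.

Two questions remain. We have not shown that the randomization in Theorem 3 can be removed; within Theorem 1 this matters only for $d=1$ and $1/2\le\beta<1$. We also prove uniqueness only among minimizers of $H$, not among all conservative weighted means.

Exact conservation on the sky has a cost. By the moment bound quoted in Sect. 1, the effective kernel of any conservative scheme for planar Poisson positions has an infinite first absolute moment. The weights of Theorems 2 and 3 therefore produce a map with extended wings.

## Appendix A: Poisson fluctuations

We prove Lemma 2. The lower bound in (15) is a version of the theorem of Ajtai et al. (1984). We derive it by Lipschitz truncation, following the idea of Ambrosio et al. (2019).

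Write $\ell=\ell(R)$, and let $\eta=\sum_n\delta_{\theta_n}-dx$, so that $\eta_r=\omega_r*\eta$. Let $k_R$ be the radial solution of $-\Delta k_R=\omega_1-\omega_R$ that vanishes outside $B_R$. For $0<r<R$,
$$
-k_R'(r)=\frac{\min(r,1)^d-(r/R)^d}{s_d\,r^{d-1}},\qquad s_1=2,\quad s_2=2\pi .
$$
Hence $k_R\ge\ell^2/C$ on $B_1$. Each of the functions $\nabla k_R$, $k_R/R$ and $R\,\omega_R$ is bounded by $C$ and has $L^2(\mathbb R^d)$ norm at most $C\ell$. For $k_R/R$, the latter follows from Poincaré's inequality.

For any real function $k$ with these two bounds and compact support, the Laplace functional of the Poisson process gives
$$
\log\Big\langle\exp\Big(\pm\frac1\ell\int k\,d\eta\Big)\Big\rangle=\int\Big(e^{\pm k/\ell}-1\mp\frac k\ell\Big)\le C .
$$
The stationary field
$$
g_R=|\nabla k_R*\eta|+R^{-1}|k_R*\eta|+R\,|\eta_R|
$$
therefore satisfies $\langle g_R^q\rangle\le C_q\ell^q$.

Integration by parts gives
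$$
\int\zeta\,\eta_1=\int\nabla\zeta\cdot(\nabla k_R*\eta)+\int\zeta\,\eta_R .
$$
The inequalities of Hölder and Poincaré now give (14). In particular $W_R\le C\|g_R\|_2$, which proves the second bound in (15).

For the first bound, take $\zeta=\chi\,(k_R*\eta)$, with $\chi$ as in Sect. 6.3. Then $|\nabla\zeta|\le g_R$, so $\langle\|\nabla\zeta\|_4^4\rangle\le C\ell^4$. The Poisson covariance formula gives
$$
R^{-d}\Big\langle\int\zeta\,\eta_1\Big\rangle=R^{-d}\int\chi\,\int k_R\,\omega_1\ge\ell^2/C .
$$

We use the Lipschitz truncation theorem (Acerbi & Fusco 1988; Diening et al. 2008) in the following form. Let $\zeta$ be a bounded Sobolev function vanishing outside a ball, let $\mathcal M$ be the Hardy–Littlewood maximal function of $|\nabla\zeta|$, and let $L>0$. Then there is a $CL$-Lipschitz function $\zeta_L$, vanishing outside the same ball, that equals $\zeta$ almost everywhere on $\{\mathcal M\le L\}$. The constant $C$ depends only on $d$.

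By the maximal inequality in $L^4$,
$$
\int|\nabla(\zeta-\zeta_L)|^2\le C\int_{\{\mathcal M>L\}}\mathcal M^2\le CL^{-2}\int|\nabla\zeta|^4 .
$$
Applying (14) to $\zeta-\zeta_L$, we obtain
$$
R^{-d}\int\zeta\,\eta_1\le CL\,W_R+CL^{-1}\,\|\nabla\zeta\|_4^2\,\|g_R\|_2 .
$$
Taking expectations gives $\ell^2/C\le CL\langle W_R\rangle+CL^{-1}\ell^3$. With $L$ a sufficiently large constant multiple of $\ell$, this yields $\langle W_R\rangle\ge\ell/C$. ∎
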